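# THE POINTWISE CODERIVATIVE TEST FOR HÖLDERIAN FULL STABILITY AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known pointwise criterion for Lipschitzian full stability has two parts: positive definiteness of a limiting coderivative, and a Lipschitz-like dependence on the parameter. We ask whether the first part alone characterizes Hölderian full stability for programs with $\mathcal C^2$ data and a constraint $g(x,p)\in\Theta$, under Robinson's constraint qualification. For every nonpolyhedral semialgebraic proper cone $\Theta$ of dimension at least four, we construct a program with quadratic data, three variables and one parameter that passes this test at a minimizer which is not even tilt stable. Neither nonpolyhedrality nor the dimension bound can be dropped. If $\Theta$ is a convex polyhedron or the three-dimensional Lorentz cone, the test characterizes Hölderian full stability and gives the exact bound of its tilt moduli. In particular, the test is valid for all such programs over $S^m_+$ exactly when $m\le2$.

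**Key words:** full stability; Hölder continuity; coderivatives; degenerate constraints; conic programming; semidefinite programming

**MSC:** 49J53, 90C31, 90C22

## 1 Introduction

Levy, Poliquin and Rockafellar [9] call a local minimizer $\bar x$ of $f(\cdot,\bar p)$ *fully stable* if it remains locally unique and moves in a Lipschitzian way when the objective is tilted and the parameter $p$ is changed. For parametrically continuously prox-regular functions satisfying a basic constraint qualification, they characterized this property by two conditions on the coderivative of the partial subdifferential:

$$\langle z,w\rangle>0\quad\text{whenever }(z,q)\in D^*\partial_xf(\bar x,\bar p,0)(w),\ w\ne0,\tag{1.1}$$

$$(0,q)\in D^*\partial_xf(\bar x,\bar p,0)(0)\ \Longrightarrow\ q=0.\tag{1.2}$$

Solutions of degenerate programs may depend on $p$ only with Hölder exponent $1/2$ [5, 15]. Mordukhovich and Nghia [11] introduced *Hölderian full stability* to cover this behavior. Mordukhovich, Nghia and Rockafellar [12] characterized it by a neighborhood condition on the individual functions $f(\cdot,p)$. Their Theorems 3.7, 4.1 and 4.4 give

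$$\text{Hölderian full stability}+(1.2)\iff\text{Lipschitzian full stability}\iff(1.1)+(1.2),$$

and their proof shows that Hölderian full stability alone implies (1.1). One would therefore like to cancel (1.2) and obtain a pointwise characterization of the Hölderian property. The obstacle is that, without (1.2), a nearby normal with $\langle z,w\rangle<0$ may have $\|q\|\gg\|w\|$ and be lost in the limit.

We study when this happens for $\mathcal C^2$ programs with constraint $g(x,p)\in\Theta$ under Robinson's constraint qualification. Say that the test (1.1) is *exact over* $\Theta$ if it characterizes Hölderian full stability at the stationary points of all such programs. We prove the following.

- The test is exact over every convex polyhedron, so in particular for all nonlinear programs under the Mangasarian–Fromovitz condition (Theorem 3.3).
- It is exact over the three-dimensional Lorentz cone (Theorem 4.2).
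- It fails over **every** nonpolyhedral semialgebraic proper cone of dimension at least four. There, even its uniform version does not imply tilt stability of the nominal problem (Theorem 5.1).

Thus (1.2) cannot be removed from [12, Theorem 4.4] for semidefinite programs, even if the conclusion is weakened to tilt stability.

The closest earlier results are the comparisons, under (1.2), between the coderivatives of $\partial_xf$ and of $\partial f(\cdot,p)$ in [9] and [12, Lemma 4.3]. These are the two partial second-order subdifferentials of [13]. Work without nondegeneracy such as [7, 10] treats tilt stability, where no basic parameter is present, and the recent papers [1, 8] concern Lipschitzian properties. We know of no earlier study of whether (1.1) alone suffices for Hölderian full stability.

Our use of differentiability points of a proximal mapping comes from the theory of tilt stability [14, 6, 4]. The bound in Lemma 3.2 parallels the second subderivative formula for fully amenable functions [16, Theorem 13.14].

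Section 2 collects the facts we need. Sections 3 and 4 prove the two positive results, and Section 5 constructs the counterexamples. Section 6 draws consequences for particular constraint sets, and Section 7 states what remains open.

We write $A^*$ for the adjoint of $A$, and $a\wedge b:=a_1b_2-a_2b_1$ for $a,b\in\mathbb R^2$. A cone is *proper* if it is closed, convex, pointed and has interior points. The Lorentz cone in $\mathbb R^m$ is $\mathcal L^m:=\{(y_0,y)\mid y_0\ge\|y\|\}$. Standard facts on the dimension and generic smoothness of semialgebraic sets and mappings can be found in [2].

## 2 Preliminaries from Variational Analysis

Let $\Theta$ be a closed convex subset of a Euclidean space. For $(v,p)\in\mathbb R^n\times\mathbb R^d$ consider the program

$$\text{minimize }\ \varphi(x,p)-\langle v,x\rangle\quad\text{subject to }\ g(x,p)\in\Theta.\tag{2.1}$$

Put $\zeta:=(x,p)$, $f:=\varphi+\delta_\Theta\circ g$, $L(\zeta,\lambda):=\varphi(\zeta)+\langle\lambda,g(\zeta)\rangle$, and $\mathcal G:=\operatorname{gph}\partial_xf$. The reference point is the origin. Our **standing assumptions** are that $\varphi$ and $g$ are $\mathcal C^2$ near it, that $0\in\partial_xf(0)$, and that Robinson's constraint qualification (RCQ) holds:

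$$0\in\operatorname{int}\{g(0)+\nabla_xg(0)\mathbb R^n-\Theta\}.$$

Near the origin, $(\zeta,v)\in\mathcal G$ if and only if $v=\nabla_xL(\zeta,\lambda)$ for some multiplier $\lambda\in N_\Theta(g(\zeta))$. These multipliers are uniformly bounded [3]. By [9, Proposition 2.2], $f$ satisfies the hypotheses of the general results in [12].

Call $(z,q,w)$ a *regular triple* at a point of $\mathcal G$ if

$$\langle z,\Delta x\rangle+\langle q,\Delta p\rangle-\langle w,\Delta v\rangle\le o(\|\Delta\zeta\|+\|\Delta v\|)\tag{2.2}$$

for increments from that point within $\mathcal G$. A *limiting triple* is a limit of regular triples at points tending to the origin. This means precisely that $(z,q)\in D^*\partial_xf(0,0,0)(w)$. With $\inf\emptyset=\infty$, set

$$\bar\mu:=\inf\{\langle z,w\rangle\mid (z,q,w)\text{ is a limiting triple},\ \|w\|=1\}.$$

The uniform version of (1.1), which is condition (4.9) of [12], says that $\bar\mu>0$.

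The origin is *Hölderian fully stable with tilt modulus* $\kappa>0$ if the following holds for some ball around $0$ and some $\ell>0$. For all small $(v,p)$, problem (2.1) restricted to this ball has a unique solution $X(v,p)$, with $X(0,0)=0$ and

$$\|X(v,p)-X(v',p')\|\le\kappa\|v-v'\|+\ell\|p-p'\|^{1/2}.$$

Freezing $p=0$ gives *tilt stability*. The next statement combines Theorems 3.4 and 3.7 and Remark 3.5 of [12].

**Theorem 2.1 (neighborhood characterizations).** *For $\kappa>0$ the following are equivalent:*

**(i)** *The origin is Hölderian fully stable with tilt modulus $\kappa$.*

**(ii)** *For all $(x,p,v)\in\mathcal G$ near the origin and all $x'$ near $0$,*
$$f(x',p)\ge f(x,p)+\langle v,x'-x\rangle+\tfrac1{2\kappa}\|x'-x\|^2.$$

**(iii)** *At all points of $\mathcal G$ near the origin, every pair $(z,w)$ satisfying (2.2) for increments with $\Delta p=0$ obeys $\langle z,w\rangle\ge\kappa^{-1}\|w\|^2$.*

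*In this case $\mathcal G$ is given near the origin by the equation $x=X(v,p)$.*

Applying (iii) to regular triples and passing to the limit, we get

$$\text{Hölderian full stability with tilt modulus }\kappa\ \Longrightarrow\ \bar\mu\ge\kappa^{-1}.\tag{2.3}$$

**Lemma 2.2 (lower bound via the Lagrangian).** *Let $(\zeta,v)\in\mathcal G$ be near the origin, and let $B$ be a symmetric matrix with $\nabla^2_{xx}L(\zeta,\lambda)\succ B$ for all multipliers $\lambda$ of this point. Then every regular triple at this point satisfies $\langle z,w\rangle\ge\langle Bw,w\rangle$.*

**Proof.** Subtracting $\frac12\langle Bx,x\rangle$ and a linear term from $\varphi$ replaces $z$ by $z-Bw$. We may thus assume $B=0$ and $v=0$.

The multiplier mapping is locally bounded with closed graph. Hence, for nearby points $(x',p',v')\in\mathcal G$ with multipliers $\lambda'$, the functions $L(\cdot,p',\lambda')$ are uniformly strongly convex near $x$. Since

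$$f(x'',p')-f(x',p')\ge L(x'',p',\lambda')-L(x',p',\lambda'),$$

condition (ii) of Theorem 2.1 holds with $(\zeta,v)$ as the reference point. Condition (iii) gives the claim. △

## 3 Pointwise Characterization under Polyhedral Constraints

For now $\Theta$ is any closed convex set. Let $C$ bound $\|\nabla^2_{\zeta\zeta}L\|$ near the origin for all the multipliers above, and put $r:=C+1$. For $(\zeta,v)\in\mathcal G$ with multiplier $\lambda$, write $\zeta^*=(v,\pi):=\nabla_\zeta L(\zeta,\lambda)$. Then, locally,

$$f(\zeta')\ge f(\zeta)+\langle\zeta^*,\zeta'-\zeta\rangle-\tfrac C2\|\zeta'-\zeta\|^2.\tag{3.1}$$

So Theorem 2.1 applies to $f+\frac r2\|x\|^2$. It shows that $\mathcal G$ is parameterized near the origin by $\eta=(y,p)$ through

$$x=P(y,p),\qquad v=y-rx,$$

where $P$ is continuous and $P(\cdot,p)$ is monotone and Lipschitz continuous.

Define $m(\eta):=f(x,p)+\frac r2\|x\|^2-\langle y,x\rangle$ with $x=P(\eta)$. By (3.1),

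$$\Delta m-\langle(-x,\pi),\Delta\eta\rangle\ge\tfrac12\|\Delta x\|^2-\langle\Delta y,\Delta x\rangle-\tfrac C2\|\Delta p\|^2\ge-\tfrac r2\|\Delta\eta\|^2.$$

Thus $m+\frac r2\|\cdot\|^2$ is convex, and $(-x,\pi)\in\partial m(\eta)$ for every choice of multiplier.

By the Alexandrov–Mignot theorem [16, Theorems 13.2 and 13.51], at almost every $\eta$ the function $m$ has a quadratic expansion with a symmetric matrix $\nabla^2m(\eta)$, and

$$(-\Delta x,\Delta\pi)=\nabla^2m(\eta)\Delta\eta+o(\|\Delta\eta\|)\tag{3.2}$$

for all choices of multipliers. Call such $\eta$ *Alexandrov points*. At each of them $\nabla_yP$ is symmetric and positive semidefinite. With $1/0=\infty$, put

$$\mu(\eta):=\|\nabla_yP(\eta)\|^{-1}-r,\qquad\mu_*:=\liminf_{\eta\to0}\mu(\eta),$$

where the limit is taken over Alexandrov points. If $\mu(\eta)<\infty$, let $w(\eta)$ be a unit eigenvector of $\nabla_yP(\eta)$ for its largest eigenvalue. Then

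$$(dx,dp,dv)=\big(w(\eta),\,0,\,\mu(\eta)w(\eta)\big)\quad\text{is tangent to }\mathcal G.\tag{3.3}$$

**Lemma 3.1 (stability from Alexandrov points).** *If $0<\mu<\mu_*$, then the origin is Hölderian fully stable with tilt modulus $\mu^{-1}$.*

**Proof.** Put $a:=\frac1{2(r+\mu)}$. Almost everywhere near the origin we have $0\preceq\nabla_yP\preceq2aI$. By Fubini's theorem, $y\mapsto P(y,p)-ay$ is $a$-Lipschitz on a fixed ball for almost all small $p$. By continuity this holds for all small $p$.

Let $(z,w)$ be as in Theorem 2.1(iii), and put $\xi:=z+rw$. Then $\langle\xi,\Delta x\rangle-\langle w,\Delta y\rangle\le o(\|\Delta y\|)$ for arbitrary small $\Delta y$. This yields $\|a\xi-w\|\le a\|\xi\|$. Squaring gives $\langle\xi,w\rangle\ge(r+\mu)\|w\|^2$, that is, $\langle z,w\rangle\ge\mu\|w\|^2$. △

Say that $\Theta$ is *locally conic* at $y\in\Theta$ if $\Theta-y$ agrees with a cone near $0$.

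**Lemma 3.2 (bounded triples at locally conic points).** *Let $\eta$ be an Alexandrov point with $\mu(\eta)<\infty$, and let $\Theta$ be locally conic at $g(\zeta)$. Then the corresponding point of $\mathcal G$ has a regular triple with $w=w(\eta)$, $\langle z,w\rangle=\mu(\eta)$ and $\|(z,q)\|\le C$.*

**Proof.** Linearizing by (3.2), each $d\eta=(dy,dp)$ produces a pair $\omega=(dx,dp)$, $\omega^*=(dv,d\pi)$, where $dv=dy-r\,dx$. Symmetry of $\nabla^2m(\eta)$ gives $\langle\omega_1^*,\omega_2\rangle=\langle\omega_2^*,\omega_1\rangle$ for any two such pairs. Hence the subspace $S$ of all the vectors $\omega$ carries a well-defined symmetric operator $Q:S\to S$ with

$$\langle Q\omega_1,\omega_2\rangle=\langle\omega_1^*,\omega_2\rangle.$$

Let $w=w(\eta)$. Then $(w,0)\in S$, and we put $(z,q):=Q(w,0)$. For all $d\eta$ we have $\langle z,dx\rangle+\langle q,dp\rangle=\langle w,dv\rangle$. So $(z,q,w)$ is a regular triple, and $\langle z,w\rangle=\mu(\eta)$ by (3.3).

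It remains to prove $\|Q\|\le C$. By (3.2) and the quadratic expansion, the trapezoidal rule computes $\Delta m$ with error $o(\|\Delta\eta\|^2)$. The rule is exact for the quadratic function $\langle y,x\rangle-\frac r2\|x\|^2$. Adding the two formulas gives

$$\Delta f=\langle\zeta^*+\tfrac12\Delta\zeta^*,\Delta\zeta\rangle+o(\|\Delta\eta\|^2).$$

Since $\Theta$ is locally conic at $g(\zeta)$, any multiplier $\lambda'$ at a nearby point $\zeta'$ satisfies $\langle\lambda',g(\zeta')-g(\zeta)\rangle=0$. Therefore $\Delta f=L(\zeta',\lambda')-L(\zeta,\lambda')$, and Taylor's formula at $\zeta'$ yields

$$|\Delta f-\langle\zeta^*+\Delta\zeta^*,\Delta\zeta\rangle|\le\tfrac C2\|\Delta\zeta\|^2.$$

Together these relations give $|\langle\Delta\zeta^*,\Delta\zeta\rangle|\le C\|\Delta\zeta\|^2+o(\|\Delta\eta\|^2)$. Hence $|\langle Q\omega,\omega\rangle|\le C\|\omega\|^2$ on $S$. △

**Theorem 3.3 (exactness over polyhedra).** *Let $\Theta$ be a convex polyhedron. Under the standing assumptions the following are equivalent:*

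**(i)** *The origin is Hölderian fully stable.*

**(ii)** *$\bar\mu>0$.*

**(iii)** *Condition (1.1) holds.*

*In this case the infimum of the tilt moduli is $1/\bar\mu$.*

**Proof.** A polyhedron is locally conic at each of its points. Applying Lemma 3.2 along a sequence that realizes $\mu_*$, we obtain:

$$\text{if }\mu_*<\infty,\text{ then some limiting triple has }\|w\|=1\text{ and }\langle z,w\rangle\le\mu_*.\tag{3.4}$$

The rest of the proof uses only (3.4). Under (iii) it gives $\mu_*>0$, so Lemma 3.1 yields (i) with every $\kappa>1/\mu_*$. Assertion (i) implies (ii) by (2.3), and (ii) implies (iii). Finally, $\bar\mu\le\mu_*$ by (3.4), so every $\kappa>1/\bar\mu$ is a tilt modulus. By (2.3), no number below $1/\bar\mu$ is one. △

## 4 The Three-Dimensional Lorentz Cone

The curvature of $\mathcal L^3$ is unbounded near its vertex, so the triples that realize $\mu_*$ may be unbounded. We will replace them by triples at other points. After rescaling, this becomes a question about plane parabolas.

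**Lemma 4.1 (translating a plane parabola).** *Let $\gamma(y)=\gamma_0+y\gamma_1+\frac12y^2A$ be a curve in $\mathbb R^2$, and let $\|e\|=1$. Suppose that $\gamma(y_0)\ne0$ and*
$$\|\gamma\|''(y_0)<J'\le-|\langle e,A\rangle|.$$
*Then there are $y,s\in\mathbb R$ such that $U:=\gamma(y)+se$ satisfies*
$$U\wedge\gamma'(y)=0,\qquad U\wedge A\ne0,\qquad\langle U/\|U\|,A\rangle<J'.$$

**Proof.** Wherever $\gamma\ne0$ we have

$$\|\gamma\|''=\langle\gamma/\|\gamma\|,A\rangle+(\gamma\wedge\gamma')^2/\|\gamma\|^3.\tag{4.1}$$

Put $\nu:=-A$. The hypothesis gives $\langle\gamma(y_0)/\|\gamma(y_0)\|,\nu\rangle>|\langle e,\nu\rangle|$. So $\nu$ and $\gamma(y_0)$ lie strictly on the same side of the line $\mathbb Re$. After a shift of $y$ we can write

$$\gamma=\alpha e+\beta\nu,\qquad\alpha'\equiv a,\qquad\beta(y)=\tfrac12(T^2-y^2),\qquad|y_0|<T.$$

Define

$$\psi(t):=\|te+\nu\|,\qquad E(t):=t\psi'(t)-\psi(t)=\Big\langle\frac{te+\nu}{\psi(t)},A\Big\rangle,\qquad R:=\frac{|a|}T.$$

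With $t_0:=\alpha(y_0)/\beta(y_0)$, differentiating $\|\gamma\|=\beta\psi(\alpha/\beta)$ twice gives

$$\|\gamma\|''(y_0)=E(t_0)+\psi''(t_0)\frac{(a+t_0y_0)^2}{\beta(y_0)}.\tag{4.2}$$

For $|t|>R$, take $y:=-a/t\in(-T,T)$ and $s:=t\beta(y)-\alpha(y)$. Then $U=\beta(y)(te+\nu)$ and $\gamma'(y)=-y(te+\nu)$. The first two required relations hold, and $\langle U/\|U\|,A\rangle=E(t)$. By continuity it suffices to find $t$ with $|t|\ge R$ and $E(t)\le\|\gamma\|''(y_0)$.

If $|t_0|\ge R$, take $t=t_0$. Suppose that $|t_0|<R$. The identity

$$(RT\pm t_0y_0)^2-(R^2-t_0^2)(T^2-y_0^2)=(Ry_0\pm t_0T)^2$$

and (4.2) show that $\|\gamma\|''(y_0)\ge E(t_0)+2\psi''(t_0)(R^2-t_0^2)$.

Replacing $e$ by $-e$ if necessary, assume $\psi'(t_0)\ge0$. Then $\psi''=(e\wedge\nu)^2/\psi^3$ is nonincreasing on $[t_0,\infty)$. Since $E'(t)=t\psi''(t)$,

$$E(R)-E(t_0)=\int_{t_0}^Rt\psi''(t)\,dt\le\int_{|t_0|}^Rt\psi''(t)\,dt\le\tfrac12\psi''(t_0)(R^2-t_0^2).$$

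Hence $t=R$ has the required property. △

**Theorem 4.2 (exactness over $\mathcal L^3$).** *Under the standing assumptions, all conclusions of Theorem 3.3 hold for $\Theta=\mathcal L^3$.*

**Proof.** Write $g=(g_0,G)$ with $G\in\mathbb R^2$, and put $c:=\|G\|-g_0$. If $g(0)\ne0$, the constraint is locally either absent or a single regular $\mathcal C^2$ inequality, so Theorem 3.3 applies. Assume $g(0)=0$. It suffices to prove (3.4), so let $\mu_*<\infty$.

**Step 1.** *Triples on the smooth part of the boundary.* Let $c(\zeta)=0$ and $G(\zeta)\ne0$. Put $\theta:=G/\|G\|$, and let $\theta^\perp$ be its rotation by a right angle. RCQ gives $\nabla_xc\ne0$. Near a point with multiplier $\lambda>0$, the graph $\mathcal G$ is the manifold $\{c=0,\ v=\nabla_x\varphi+\lambda\nabla_xc\}$.

Call $w$ *tangent* if $\langle\nabla_xc,w\rangle=0$. Each tangent $w$ gives a regular triple with $(z,q)=\nabla^2(\varphi+\lambda c)(w,0)$. Let $V:=\nabla_xG\,w$, and let $H$ be the Hessian of $\varphi+\lambda(\langle\theta,G\rangle-g_0)$ with $\theta$ frozen. Then

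$$(z,q)=H(w,0)+\lambda\frac{\langle\theta^\perp,V\rangle}{\|G\|}\nabla G^*\theta^\perp,\qquad
\langle z,w\rangle=\langle H_{xx}w,w\rangle+\lambda\frac{\langle\theta^\perp,V\rangle^2}{\|G\|}.\tag{4.3}$$

By RCQ there is $u$ with $\nabla_xg(0)u\in\operatorname{int}\Theta$. Near the origin the Lipschitz function $c$ decreases along $(u,0)$ at a uniform rate. So any nearby $\zeta$ can be *corrected* to a zero of $c$ by adding $\tau(u,0)$, where $\tau=O(|c(\zeta)|)$ depends continuously on $\zeta$. Likewise, any $w$ can be corrected to a tangent vector by adding a multiple of $u$ of size $O(|\langle\nabla_xc,w\rangle|)$.

Choose Alexandrov points $\eta_k\to0$ with $\mu(\eta_k)\to\mu_*$, and put $w_k:=w(\eta_k)$. The cone is locally conic at its vertex and at its interior points. By Lemma 3.2 we may therefore assume $c(\zeta_k)=0$ and $G_k:=G(\zeta_k)\ne0$.

The multipliers $\lambda_k$ are positive. Indeed, adding $t\nabla_xc$ to $y$ with $t>0$ leaves $P$ unchanged, so $\nabla_yP\,\nabla_xc=0$. Subtracting $t\nabla_xc$ then gives $\Delta x=o(t)$ and $\Delta v=-t\nabla_xc+o(t)$. If $\lambda_k=0$, this would require a negative multiplier.

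By (3.3), $w_k$ is tangent and its triple (4.3) has $\langle z,w_k\rangle=\mu(\eta_k)$. Pass to a subsequence with $(\lambda_k,\theta_k,w_k,H_k)\to(\bar\lambda,\bar\theta,\bar w,\bar H)$. Then

$$\langle\bar H_{xx}\bar w,\bar w\rangle\le\mu_*.\tag{4.4}$$

If $\lambda_k\langle\theta_k^\perp,V_k\rangle/\|G_k\|$ has a bounded subsequence, we are done. Otherwise $\langle\theta_k^\perp,V_k\rangle\to0$, because the last term in the second formula of (4.3) is bounded. Together with tangency this gives $\nabla_xg(0)\bar w\in\mathbb R(1,\bar\theta)$.

**Step 2.** *Reduction to a Jacobian of rank one.* The mapping $\Pi_\theta(y_0,y):=y-y_0\theta$ has kernel $\mathbb R(1,\theta)$.

Suppose that $\Pi_{\bar\theta}\nabla_xg(0)$ is surjective. Then there are $w_k'\to\bar w$ with $\Pi_{\theta_k}\nabla_xg(\zeta_k)w_k'=0$. They are tangent, and the fractions in (4.3) vanish for them. So (3.4) follows from (4.4).

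Suppose next that $\nabla_xg(0)\xi=(1,\bar\theta)$ for some $\xi$. For $t\downarrow0$, correct the point $(t\xi,0)$ and the vector $\bar w$, and take $\lambda=\bar\lambda+t$. The corrections are $O(t^2)$ and $O(t)$, respectively. Hence $G=t\bar\theta+O(t^2)$, $\langle\theta^\perp,V\rangle=O(t)$, and $v\to0$. The triples (4.3) are bounded and satisfy $\langle z,w\rangle\to\langle\bar H_{xx}\bar w,\bar w\rangle$, which again proves (3.4).

If $\bar\lambda=0$, then $\nabla_x\varphi(0)=0$. In this case the triples with $w=\bar w$ and $(z,q)=\nabla^2\varphi\,(\bar w,0)$ at the strictly feasible points $(tu,0)$ prove (3.4).

In the remaining case, $\bar\lambda>0$ and $\nabla_xg(0)$ has rank one. The automorphisms of $\Theta$ act transitively on its interior, and applying one to $g$ does not change $f$. So we may assume $\nabla_xg(0)u=(1,0,0)$. Then $\nabla_xG(0)=0$ and $\nabla_xg_0(0)\bar w=0$.

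When working near $\zeta_k$, we apply a further automorphism $T_k\to I$ so that

$$\nabla_xG(\zeta_k)u=0.\tag{4.5}$$

Since $T_kg\to g$ in $\mathcal C^2$, all estimates remain uniform in $k$, and we suppress $T_k$ in the notation.

Put $A:=\nabla^2_{xx}G(0)(\bar w,\bar w)$. To a smooth boundary point and a tangent vector associate the numbers

$$\mathcal J:=\langle\theta,A\rangle+\frac{\langle\theta^\perp,V\rangle^2}{\|G\|},\qquad\mathcal S:=\frac{|\langle\theta^\perp,V\rangle|\,\|\nabla G\|}{\|G\|}.$$

By (4.3), along our sequence $\mathcal J$ tends to the number $J$ determined by

$$\mu_*=\langle\nabla^2_{xx}(\varphi-\bar\lambda g_0)(0)\bar w,\bar w\rangle+\bar\lambda J.$$

With the multiplier $\bar\lambda$, we have $v\to0$ along any smooth boundary points tending to the origin, because $\nabla_xG(0)=0$. It is therefore enough to find such points, and tangent vectors tending to $\bar w$, for which

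$$\mathcal S\text{ is bounded}\quad\text{and}\quad\limsup\mathcal J\le J.\tag{4.6}$$

**Step 3.** *Comparison of scales.* Dropping the index $k$, put

$$\varepsilon:=\|G_k\|^{1/2},\qquad\rho:=\|V_k\|,\qquad\sigma:=\|\nabla G(\zeta_k)\|.$$

Here $\varepsilon,\rho\to0$, $\sigma$ is bounded, and $\langle\theta_k^\perp,V_k\rangle=O(\varepsilon)$. Given displacements $\omega\to0$, correct the points $\zeta_k+\omega$ and the vectors $w_k$. The corrected vectors tend to $\bar w$, and (4.5) gives

$$G=G_k+\nabla G(\zeta_k)\omega+O(\|\omega\|^2),\qquad V=V_k+O(\|\omega\|),\qquad\|\nabla G\|\le\sigma+O(\|\omega\|).$$

Along a subsequence one of three cases occurs.

*Case (a): $\sigma=O(\varepsilon)$.* The original sequence satisfies (4.6).

*Case (b): $\varepsilon=o(\rho)$ and $\sigma=O(\rho)$.* Then $V_k=\pm\rho\theta_k+O(\varepsilon)$. Take $\omega=\pm\varepsilon(w_k,0)$ with the same sign. We get $G=\varepsilon\rho\theta_k+O(\varepsilon^2)$, so $\theta=\theta_k+O(\varepsilon/\rho)$ and $\langle\theta^\perp,V\rangle=O(\varepsilon)$. Hence $\mathcal S=O(1)$ and $\mathcal J\to\langle\bar\theta,A\rangle\le J$.

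*Case (c): $\delta:=\max\{\varepsilon,\rho\}=o(\sigma)$.* Choose unit vectors $\xi_k$ and $e_k$ with $\nabla G(\zeta_k)\xi_k=\sigma e_k$. We may assume that

$$e_k\to e,\qquad G_k/\delta^2\to\gamma_0,\qquad V_k/\delta\to\gamma_1.$$

Suppose first that $J\ge-|\langle e,A\rangle|$. Take $\omega=\pm t\xi_k$ with $t=\sqrt{\delta\sigma}$. Then $G=\pm t\sigma e_k+O(t^2)$ and $V=O(t)$. So $\mathcal S=O(1)$ and $\mathcal J\to\pm\langle e,A\rangle$. One of the two signs gives (4.6).

Suppose now that $J<-|\langle e,A\rangle|$. Fix $J'$ strictly between these numbers, and let $\gamma(y):=\gamma_0+y\gamma_1+\frac12y^2A$. If $\gamma_0\ne0$, then $\|\gamma\|''(0)=J$ by (4.1). If $\gamma_0=0$, then $\gamma_1=\pm\bar\theta$, and $\|\gamma\|''(y)\to\langle\bar\theta,A\rangle\le J$ as $\pm y\downarrow0$. In both situations Lemma 4.1 applies and provides a pair $(y^*,s)$.

For $y$ near $y^*$ take

$$\omega=\delta y(w_k,0)+s\frac{\delta^2}\sigma\xi_k.$$

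Tangency gives $\nabla_xg_0(\zeta_k)w_k=O(\delta)$. Hence $c(\zeta_k+\omega)=o(\delta)$, and the corrected point is $\zeta_k+\delta y(\bar w,0)+o(\delta)$. Taylor's formula and (4.5) yield, uniformly in $y$,

$$G/\delta^2\to\gamma(y)+se,\qquad V/\delta\to\gamma'(y).$$

The function $(\gamma+se)\wedge\gamma'$ vanishes at $y^*$ with derivative $U\wedge A\ne0$. By the intermediate value theorem, $G\wedge V=0$ at some $y_k\to y^*$. At these points $\mathcal S=0$ and $\mathcal J\to\langle U/\|U\|,A\rangle<J'$. Letting $J'\downarrow J$ and taking a diagonal sequence proves (4.6). △

## 5 Hidden Instability over Cones of Higher Dimension

**Theorem 5.1 (failure of the test).** *Let $\Theta$ be a nonpolyhedral semialgebraic proper cone of dimension at least four. Then there is a program (2.1) satisfying the standing assumptions, with $n=3$, $d=1$, quadratic polynomial data, $\varphi$ independent of $p$, and $g(x,p)=g(x,0)+pe$, such that:*

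**(i)** *$\bar\mu>0$, and so (1.1) holds.*

**(ii)** *The origin is the unique global minimizer of the nominal problem and has quadratic growth.*

**(iii)** *The origin is not tilt stable, and hence not Hölderian fully stable.*

We begin by choosing a section of the cone. Fix $e_0\in\operatorname{int}\Theta$. On a complement of $\mathbb Re_0$ define the finite semialgebraic sublinear function

$$h(G):=\min\{t\mid G+te_0\in\Theta\}.$$

It is smooth on a dense open semialgebraic set. If its Hessian vanished there, its gradient would take finitely many values and $\Theta$ would be polyhedral. We can therefore restrict $h$ to a three-dimensional subspace, identified with $\mathbb R^3$, that contains a smooth point and a direction of positive curvature at that point.

Pointedness of $\Theta$ gives $h(G)+h(-G)>0$ for $G\ne0$. Thus the restricted $h$ is the support function of a convex body $K\subset\mathbb R^3$ with interior points, and $\partial h(G)$ is the face of $K$ exposed by $G$.

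**Lemma 5.2 (a curved patch or a curved ridge).** *One of the following holds.*

**(I)** *The function $h$ is smooth near some $\nu\ne0$, and $\nabla^2h(\nu)$ has rank two.*

**(II)** *There are a smooth unit-speed arc $\Lambda(r)$ in $K$, independent vectors $m,\nu\perp\Lambda'(0)$, an open cone $W\ni m$, and smooth functions $r,k$ on $W$, positively homogeneous of degrees $0$ and $1$, with the following properties.*

*(a) We have $\partial h(\nu)=\{\Lambda(0)\}$, $\langle\Lambda''(0),m\rangle<0$ and $\langle\Lambda''(0),\nu\rangle<0$. For small $|t|$, $r(m+t\nu)=0$ and $k(m+t\nu)=-t$.*

*(b) The function $h_0(G):=\langle\Lambda(r(G)),G\rangle$ satisfies*
$$\nabla h_0=\Lambda(r),\qquad\nabla^2h_0=\frac{\Lambda'(r)\Lambda'(r)^*}{|\langle\Lambda''(r),G\rangle|}.$$
*On $\{k\le0\}$ we have $h=h_0$ and $\nabla h_0\in\partial h$.*

*(c) If $G\in W$ and $\Lambda\in\partial h(G)$ is sufficiently close to $\Lambda(0)$, then $k(G)\le0$. If moreover $k(G)=0$, then $\partial h(G)$ is a nontrivial segment issuing from $\nabla h_0(G)$ in the direction $\nabla k(G)$, and $\Lambda$ is not its far endpoint.*

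**Proof.** Suppose that (I) fails. Let $\Omega$ be a dense open semialgebraic set on which $h$ is smooth. The Hessian has rank at most one on $\Omega$, and rank one on a nonempty open semialgebraic subset $\Omega_1$.

The set $\Xi:=\operatorname{cl}\nabla h(\Omega)$ has dimension one. It contains the extreme points of $K$, because $K=\operatorname{conv}\Xi$. The set $\nabla h(\Omega_1)$ also has dimension one, so it contains a smooth arc $\Lambda(r)$ that is open in $\Xi$.

The normal cone $N_K(\Lambda(r))$ is pointed and lies in $\Lambda'(r)^\perp$. It contains a two-dimensional fiber of $\nabla h|_{\Omega_1}$. So it is a planar sector with two unit generators $m_1(r),m_2(r)$. By semialgebraicity these are smooth after passing to a subarc.

On the sector we have $\langle\Lambda''(r),G\rangle\le0$. On $\Omega_1$ write $\nabla h(G)=\Lambda(r(G))$ locally. Differentiating $\langle\Lambda'(r(G)),G\rangle=0$ gives

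$$\langle\Lambda'',G\rangle\nabla r+\Lambda'=0,\tag{5.1}$$

so $\langle\Lambda'',G\rangle\ne0$ there. We may thus label the generators so that $\langle\Lambda''(0),m_1(0)\rangle<0$. Put $m:=m_1(0)$ and $\nu:=m_1(0)+m_2(0)$.

Consider the mapping $(r,t_1,t_2)\mapsto G=t_1m_1(r)+t_2m_2(r)$. Its $r$-derivative has component $-\langle\Lambda'',G\rangle$ along $\Lambda'$. Hence it defines local coordinates near both $m$ and $\nu$. Where $t_1,t_2\ge0$, we have $h(G)=\langle\Lambda(r),G\rangle$ and $\Lambda(r)\in\partial h(G)$. In particular, $h$ is smooth near $\nu$.

Near the ray through $m$ define $k:=-t_2$. Identity (5.1) holds for these coordinates too, and (a) and (b) follow.

For (c), consider a small cap $\{\Lambda\in K\mid\langle\Lambda(0)-\Lambda,\nu\rangle<\epsilon\}$. These caps shrink to $\Lambda(0)$ as $\epsilon\downarrow0$. A face $\partial h(G)$ that meets the cap has an extreme point in it. That point is $\Lambda(r)$ for some small $r$, so $G\in N_K(\Lambda(r))$. If $W$ and the cap are small, uniqueness of the coordinates gives $r=r(G)$ and $k(G)\le0$. Thus $\nabla h_0(G)$ is the only extreme point of the face in the cap.

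Let $k(G)=0$. Since $h=h_0$ on $\{k\le0\}$, the face lies in the ray $\nabla h_0(G)+\mathbb R_+\nabla k(G)$. If it were a singleton, the faces at nearby points with $k>0$ would meet the cap, which has just been excluded. So it is a nontrivial segment whose far endpoint lies outside the cap. △

**Proof of Theorem 5.1.** The construction places all negative curvature in a region where the mixed derivative in $x$ and $p$ has order $1/|x_2|$.

**Step 1.** *The program.* We supplement $\nu$ from Lemma 5.2 by two vectors $\gamma$ and $e$.

In case (I), put $h_0:=h$ near the ray through $\nu$. For small $\xi\perp\nu$ define

$$\Psi(\xi):=h(\nu)-\langle\nabla h(\nu+\xi),\nu\rangle.$$

Since $\nabla^2h(G)G=0$, we have $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)=\nabla^2h(\nu)|_{\nu^\perp}\succ0$. So $\Psi$ is strongly convex near $0$. Fix a small $\xi^*\ne0$, put $\gamma:=\nu+\xi^*$, and choose a unit vector $e\perp\nu$ with $\langle\nabla\Psi(\xi^*),e\rangle=0$. The latter condition means that $\langle\nabla^2h(\gamma)e,\nu\rangle=0$. Note also that $\langle\nabla\Psi(\xi^*),\xi^*\rangle>0$.

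In case (II), put $\gamma:=m+a\nu$ with a small $a>0$ specified below, and $e:=\Lambda'(0)$.

In both cases $\gamma,\nu,e$ are linearly independent and $h$ is smooth near $\gamma$. For small $\delta>0$ set

$$\Lambda^0:=\nabla h(\gamma),\qquad b:=\delta^2\langle\nabla^2h(\gamma)e,e\rangle\in(0,1),\qquad c:=\langle\Lambda^0,\nu\rangle-2b.$$

With a large constant $M$, chosen after $\delta$, define

$$\begin{aligned}
G(x,p)&:=x_2^2\gamma+(p+\delta x_1x_2)e-\tfrac12x_1^2\nu,\\
g(x,p)&:=x_3e_0+G(x,p),\\
\varphi(x)&:=x_3+\tfrac12(cx_1^2+Mx_2^2+x_3^2).
\end{aligned}\tag{5.2}$$

The constraint reads $x_3\ge h(G)$, and RCQ holds because $e_0\in\operatorname{int}\Theta$. Near the origin, $\mathcal G$ is described by

$$x_3=h(G),\qquad v=\nabla_x\big[\varphi+\lambda(\langle\Lambda,G\rangle-x_3)\big],\qquad\Lambda\in\partial h(G),\quad\lambda\text{ near }1,\tag{5.3}$$

with $\lambda$ and $\Lambda$ frozen in the differentiation. Let $H(\lambda,\Lambda)$ be the $x$-Hessian of the bracket. For $M$ large and $\lambda$ near $1$,

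$$H(\lambda,\Lambda)\succ\operatorname{diag}\big(c-\langle\Lambda,\nu\rangle-\tfrac b2,\ \tfrac M2,\ \tfrac12\big)\quad\text{for all }\Lambda\in K.\tag{5.4}$$

Call $\Lambda\in K$ *critical* if $\langle\Lambda^0-\Lambda,\nu\rangle\le3b$. For noncritical $\Lambda$, (5.4) gives $H(\lambda,\Lambda)\succ\frac b2I$.

Noncritical points exist, since $K$ has interior points, $b$ is small, and $\langle\Lambda^0,\nu\rangle$ is equal or close to $h(\nu)$. For such a $\Lambda$, every $x$ feasible at $p=0$ satisfies

$$\varphi(x)\ge\tfrac12\langle H(1,\Lambda)x,x\rangle\ge\tfrac b4\|x\|^2.$$

This proves (ii).

Now take $x=(0,t,t^2h(\gamma))$ with $t\downarrow0$, $p=0$ and $\lambda=1$. The constraint is smooth there, and $w=(1,0,\delta t\langle\Lambda^0,e\rangle)$ is tangent to it. The regular triple with $(z,q)=\nabla^2(\varphi+h\circ G)(w,0)$ satisfies

$$\langle z,w\rangle=c-\langle\Lambda^0,\nu\rangle+b+O(t^2)=-b+O(t^2)<0.$$

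Theorem 2.1, applied with $p=0$ frozen, gives (iii).

**Step 2.** *Location of the critical multipliers.* We claim that there is $c_1>0$ such that the following holds for all small $\delta$. Suppose that $G=G(x,p)\ne0$ and that $\Lambda\in\partial h(G)$ is critical. Then $x_2\ne0$. The number $y:=x_1/x_2$ is uniformly bounded, and the vector

$$\widehat G:=G/x_2^2=\gamma+se-\tau\nu,\qquad\tau:=y^2/2,\quad s:=p/x_2^2+\delta y,$$

stays in a fixed compact subset of the domain of $h_0$. Moreover,

$$\langle\nabla^2h_0(\widehat G)e,\delta e-y\nu\rangle\ge c_1\delta\quad\text{if }\Lambda=\nabla h_0(G),\tag{5.5}$$

$$|\langle\nabla k(\widehat G),\delta e-y\nu\rangle|\ge c_1\quad\text{in case (II), if }k(G)=0.\tag{5.6}$$

*Case (I).* The normal cone to $K$ at $\nabla h(\nu)$ is the ray $\mathbb R_+\nu$, because $h$ is linear on this cone and $\nabla^2h(\nu)$ has rank two. For small $\xi^*$ and $\delta$, the critical points are close to $\nabla h(\nu)$. So $G$ is a positive multiple of $\nu+\xi$, with $\xi$ in the ball where $\Psi$ is strongly convex. This forces $x_2\ne0$, $\tau<1$ and $\xi=(\xi^*+se)/(1-\tau)$.

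Strong convexity gives, with some $c_2>0$,

$$3b\ge\Psi(\xi)-\Psi(\xi^*)\ge\frac\tau{1-\tau}\langle\nabla\Psi(\xi^*),\xi^*\rangle+c_2\|\xi-\xi^*\|^2.$$

Hence $y=O(\delta)$ and $\widehat G=\gamma+O(\delta)$. By the choice of $e$, it follows that $\langle\nabla^2h(\widehat G)e,\nu\rangle=O(\delta)$. The left-hand side of (5.5) is therefore $\delta\langle\nabla^2h(\gamma)e,e\rangle+O(\delta^2)$, which proves (5.5).

*Case (II).* Here $\Lambda^0=\Lambda(0)$, and the critical points converge to $\Lambda(0)$ as $\delta\downarrow0$. So the directions of

$$G=x_2^2m+(ax_2^2-\tfrac12x_1^2)\nu+(p+\delta x_1x_2)e$$

accumulate only in $N_K(\Lambda(0))=\operatorname{cone}\{m,\nu-m\}$. Comparing coefficients shows that $x_2\ne0$, $s\to0$ and $\tau\le a+o(1)$, uniformly. Thus $\widehat G$ approaches the segment $[m,\gamma]\subset W$.

If $k(G)=0$, then $\widehat G\to m$ and $|y|\to\sqrt{2a}$. Since $\langle\nabla k(m),\nu\rangle=-1$, this gives (5.6).

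If $\Lambda=\Lambda(r)$, then criticality and $\langle\Lambda''(0),\nu\rangle<0$ give $|r|\le C_1\delta$. Consequently $|\langle\Lambda'(r),\nu\rangle|\le C_2\delta$. These constants do not depend on $a$, because $b\le\delta^2/|\langle\Lambda''(0),m\rangle|$.

Fix $a$ so that $2C_2\sqrt a\le\frac12$. For small $\delta$ we have $|y|\le2\sqrt a$, and so

$$\langle\Lambda'(r),\delta e-y\nu\rangle\ge\big(\tfrac12-o(1)\big)\delta.$$

Lemma 5.2(b) now yields (5.5).

**Step 3.** *Proof that $\bar\mu\ge b/2$.* Suppose otherwise. Then there is a bounded sequence of regular triples with

$$\|w\|=1,\qquad\langle z,w\rangle<b/2,$$

at points of $\mathcal G$ tending to the origin. We omit the sequence index.

Varying $\lambda$ in (5.3) gives $w_3=\langle\Lambda,\nabla_xG\,w\rangle\to0$. By (5.4) and Lemma 2.2,

$$\langle z,w\rangle\ge-C_0+\tfrac M2w_2^2,$$

with $C_0$ independent of $\delta$ and $M$. Taking $M\ge(2C_0+1)\delta^{-4}$ ensures that $|w_2|\le\delta^2$. Hence $|w_1|\ge\frac12$ eventually.

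Suppose that $G=0$ at one of these points. Linear independence gives $(x,p)=0$, and so $w_3=0$. Choose $\Lambda\in\partial h(G(w,0))$, and keep $\lambda$, $\Lambda$ and $p=0$ fixed. The points $x(t)=(tw_1,tw_2,t^2h(G(w,0)))$, $t\in\mathbb R$, define a curve in $\mathcal G$. Applying (2.2) along it gives $\langle z,w\rangle=\langle H(\lambda,\Lambda)w,w\rangle$. Our $\Lambda$ maximizes the right-hand side over $K$. Comparison with a noncritical point gives $\langle z,w\rangle>b/2$, a contradiction.

Thus $G\ne0$. By Lemma 2.2, the point has a representation (5.3) with a critical $\Lambda$, so Step 2 applies. Write

$$\nabla_xG\,w=x_2D,\qquad D:=w_1(\delta e-y\nu)+w_2(2\gamma+\delta ye)=w_1(\delta e-y\nu)+O(\delta^2).$$

Here and below the constants in $O(\delta^2)$ are independent of $M$ and of the sequence.

Consider case (II) with $k(G)=0$. By (5.6), $|\langle\nabla k,D\rangle|\ge c_1/4$ for small $\delta$. Moving $\Lambda$ along the segment of Lemma 5.2(c) and using (2.2) gives

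$$x_2\langle\nabla k,D\rangle\ge0,\tag{5.7}$$

with equality if $\Lambda$ is interior to the segment. Equality is impossible, so $\Lambda=\nabla h_0(G)$. In all other situations $h=h_0$ near $G$, and the same equality holds.

Put $u:=h_0\circ G-x_3$. Near our point, $\mathcal G$ contains the set

$$\{u=0,\quad k\circ G\le0,\quad v=\nabla_x(\varphi+\lambda u)\},$$

where the inequality is absent in case (I). This is a smooth manifold, possibly with boundary. Testing (2.2) on it gives $\langle\nabla_xu,w\rangle=0$ and

$$(z,q)=\nabla^2(\varphi+\lambda u)(w,0)+\alpha\nabla u+\beta\nabla(k\circ G).\tag{5.8}$$

Here $\alpha\in\mathbb R$ and $\beta\ge0$, and the last term is present only in case (II) with $k(G)=0$. The $x_3$-component of (5.8) reads $\alpha=w_3-z_3$, so $\alpha$ is bounded.

When the last term is present, $\Lambda^0$ maximizes $\langle\cdot,\nu\rangle$ on $K$. Then (5.4) gives $H(\lambda,\Lambda)\succ-\frac52bI$. Since $\nabla^2h_0\succeq0$, multiplying (5.8) by $(w,0)$ yields

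$$\tfrac b2>\langle z,w\rangle\ge-\tfrac52b+\beta x_2\langle\nabla k,D\rangle.$$

Together with (5.7), this shows that $|\beta x_2|\le12b/c_1=O(\delta^2)$.

Finally, the $p$-component of (5.8), multiplied by $x_2$, is

$$x_2q=\lambda\langle\nabla^2h_0(\widehat G)e,D\rangle+x_2\alpha\langle\Lambda,e\rangle+\beta x_2\langle\nabla k,e\rangle.$$

By (5.5) and the preceding estimates,

$$\liminf|x_2q|\ge\tfrac12c_1\delta-O(\delta^2)>0,$$

provided $\delta$ was fixed small enough. But $x_2\to0$ and $q$ is bounded. This contradiction proves (i). △

## 6 Applications to Particular Constraint Sets

**Corollary 6.1 (cones over which the test is exact).** *For $\mathcal C^2$ programs under RCQ the following hold.*

**(i)** *If $\Theta$ is a semialgebraic proper cone of dimension other than three, the test (1.1) is exact over $\Theta$ if and only if $\Theta$ is polyhedral.*

**(ii)** *If $\Theta$ is a symmetric cone, the test is exact over $\Theta$ if and only if $\Theta$ is isomorphic to an orthant or to $\mathcal L^3$.*

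**(iii)** *The test is exact over $S^m_+$ if and only if $m\le2$, and over $\mathcal L^m$ if and only if $m\le3$. It is not exact over $S^2_+\times\mathbb R_+$.*

**Proof.** Cones of dimension at most two are polyhedral, so (i) follows from Theorems 3.3 and 5.1. Symmetric cones are semialgebraic and proper, and the polyhedral ones are isomorphic to orthants. The only nonpolyhedral one of dimension three is $\mathcal L^3\cong S^2_+$. Theorem 4.2 now gives (ii) and (iii). △

For $\Theta=\mathcal L^4$, the program (5.2) is

$$\text{minimize }\ x_3+\frac12\Big(\frac{1-2\delta^2}{\sqrt{1+a^2}}\,x_1^2+Mx_2^2+x_3^2\Big)\quad\text{subject to }\ \big\|\big(p+\delta x_1x_2,\ ax_2^2,\ x_2^2-\tfrac12x_1^2\big)\big\|\le x_3,$$

where one chooses $a>0$ small, then $\delta>0$ small, and then $M$ large. With $p$ deleted, the coderivative test detects the instability, by [14]. Once $p$ is admitted as a parameter, the same nominal problem passes the test.

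For general convex sets, no condition on the limiting coderivative can characterize Hölderian full stability.

**Example 6.2 (one coderivative for a stable minimizer and a nonminimizer).** Let $\psi_j\in\mathcal C^1(\mathbb R)$ satisfy $\psi_j(0)=\psi_j'(0)=0$, with $\psi_j''=4^j$ for $|t|<8^{-j}$ and $\psi_j''=0$ for $|t|>8^{-j}$. Since $|\psi_j'|\le2^{-j}$, the function

$$\psi(x,s):=\sum_{j\ge1}\psi_j(s+4^{-j}x)$$

is convex and $\mathcal C^1$. It satisfies $0\le\psi(x,0)\le x^2/6$ and $|\psi_s|\le1$. For each $N$, the derivative $\psi_x$ increases in $s$ with slope at least $N$ on some neighborhood of the origin.

For $\beta=\pm1$ and $p\in\mathbb R^3$, consider the program

$$\text{minimize }\ x_2+\tfrac12x_2^2+\beta x_1^2\quad\text{subject to }\ (x_1,0,x_2)+p\in\operatorname{epi}\psi.$$

The standing assumptions hold, and so does the nondegeneracy condition (A2) of [12]. For $\beta=1$ the origin is Hölderian fully stable, by strong convexity and Theorem 2.1. For $\beta=-1$ it is not a local minimizer.

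Near the origin, $\mathcal G$ is given by

$$x_2+p_3=\psi(x_1+p_1,p_2),\qquad v=(2\beta x_1+\lambda\psi_x,\ 1+x_2-\lambda).$$

Take a regular triple. Varying $\lambda$ gives $w_2=\psi_xw_1$. Next vary $p_2$ with the sign opposite to $w_1$, and adjust $p_3$ so that $x$ stays fixed. On the $N$th neighborhood, (2.2) then gives $\lambda N|w_1|\le2\|q\|$.

Hence every limiting triple has $w=0$, and (1.1) holds vacuously. Changing $\beta$ shifts $z$ by a multiple of $(w_1,0)$, so the two programs have the same limiting coderivative.

## 7 Concluding Remarks

For $\mathcal C^2$ programs under RCQ over polyhedra or $\mathcal L^3$, the two parts of the Levy–Poliquin–Rockafellar criterion have separate meanings. Condition (1.1) is Hölderian full stability, and (1.2) raises the exponent in $p$ from $1/2$ to $1$. Over nonpolyhedral semialgebraic proper cones of dimension at least four, (1.2) has a second role: it keeps negative curvature visible in the limiting coderivative.

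The characterizations in Theorems 3.3 and 4.2 are pointwise in the sense of [12, Theorem 4.4]. They are not formulas in the first and second derivatives of the data at the reference point. An example in [7] excludes such formulas under RCQ alone, already for tilt stability.

Among semialgebraic proper cones, the cases we leave undecided are the nonpolyhedral three-dimensional cones not isomorphic to $\mathcal L^3$. Our proof for $\mathcal L^3$ uses its automorphisms and, in Lemma 4.1, a monotonicity property of the curvature of the Euclidean norm.
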